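# On the critical order in regularized polynomial functional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the order $p$ of regularized polynomial functional regression can be raised with the sample size $N$. The predictor has covariance eigenvalues of order $k^{-1/\theta}$, $0<\theta<1$, and bounded, symmetric, i.i.d. scores with a density bounded below. Its largest possible norm is $\kappa$, and the noise is Gaussian. If $\kappa\le1$, no order is too high for consistency. If $\kappa>1$, there is a sharp threshold at $p^*=\log N/(2\theta\log\kappa)$. For $p\sim\tau p^*$ with $0<\tau<1$, the known rates under a normalized Hölder source condition of exponent at most one hold with $N^{1-\tau+o(1)}$ in place of $N$, and no estimator has better exponents. For $\tau>1$, Tikhonov regularization, its iterations and every other monotone scheme of qualification at least $1/2$ are inconsistent for every nonzero linear response, even if an oracle chooses the regularization parameter. This follows from two-sided bounds that also give the exact exponential rate at which the risk blows up.

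## 1. Introduction

Polynomial functional regression (PFR) predicts a scalar response by a polynomial of order $p$ in a random curve $X$. It goes back to Yao and Müller [15]. Holzleitner and Pereverzyev [8] analyzed general regularization schemes for it when $\|X\|\le\kappa$. They obtained an excess risk of order $N^{-(2r+1)/(2r+\theta+1)}$, where $r$ measures smoothness and $\theta$ capacity. Multiple penalties were studied in [6]. Gupta and Sivananthan [7] extended the bounds to functional responses and proved matching lower bounds.

In these works $p$ is fixed and its influence is left in the constants. The experiment in [8] suggests that this influence is mild: a quadratic model recovers a linear response well, and the authors take this as a hint that higher orders need not be feared. The theory does not say how far the hint can be followed. The estimates in [7, 8] contain a term of size at least $\kappa^{2p}/N$, so for $\kappa>1$ they stop at $p=\log N/(2\log\kappa)$. Lower bounds for fixed $p$ cannot tell whether anything happens there.

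Related work concerns either a fixed kernel or a fixed finite dimension. Spectra and risks of dot-product kernels on data with power-law covariance are studied in [10, 14]. In finite dimension, polynomial kernels of growing degree appear in [16], and the stability of least squares of growing degree in [4]. Wein and Wojtowytsch [13] study univariate minimum norm interpolation as the degree tends to infinity, and point out that the limiting kernel diverges on the unit circle. We are not aware of a previous sharp result on growing order for functional predictors.

We consider the infinite-dimensional analogue of the random series used in the experiment of [8]. The scores are bounded and independent, and the covariance eigenvalues decay like $k^{-1/\theta}$ (Assumption 1). For $\kappa>1$ put
$$p^*=\frac{\log N}{2\theta\log\kappa}.$$
For such predictors and Gaussian noise, our contributions are the following.

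- **Below $p^*$.** If $p/p^*\to\tau\in(0,1)$, the rates of [8] hold on a normalized source class with $N$ replaced by $N^{1-\tau+o(1)}$, and the exponents are minimax optimal (Theorems 1 and 2). Thus each additional order costs a factor $\kappa^{2\theta}$ in sample size. The admissible range of orders is $1/\theta$ times as long as the range $\kappa^{2p}<N$.
- **The size of the error.** Let $Z_\lambda=\kappa^{2p}/(1+\lambda N^{1/\theta})$ and $p\ge c\log N$. For a fixed polynomial response and a monotone scheme of qualification at least $1/2$, the excess risk lies between $Z_\lambda^\theta+Z_\lambda$ and $Z_\lambda^\theta+Z_\lambda+\min(\lambda,1)$, up to factors $e^{o(p)}$. This holds simultaneously for all $\lambda\le\rho_*^{2p}$, where $\rho_*<\kappa$ is arbitrary (Theorem 3).
- **Above $p^*$.** If $p/p^*\to\tau>1$, these schemes are inconsistent for every nonzero linear response and every data-dependent choice of $\lambda$. For $\kappa\le1$ there is no such threshold (Corollary 1).

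The lower bound builds on an observation in [8, Section 3]: the terms of all orders in the estimator share one coefficient vector. We show that the contributions of different observations cannot cancel. The noise carried by curves of a certain intermediate norm is therefore amplified exponentially on the largest curves.

Section 2 contains the setting, the auxiliary estimates and the main results. Section 3 applies them to iterated Tikhonov regularization on an example.

## 2. Setting and main results

### 2.1. Setting and assumptions

Let $H=L^2(\mathbb I)$ and $\mathbb L^2=\bigoplus_{l=0}^pH^{\otimes l}$. For $x\in H$ and $u\in\mathbb L^2$ put
$$\Phi(x)=(1,x,\dots,x^{\otimes p}),\qquad f_u(x)=\langle u,\Phi(x)\rangle,\qquad k_p(s)=\sum_{l=0}^ps^l.$$
Then $\langle\Phi(x),\Phi(x')\rangle=k_p(\langle x,x'\rangle)$. As in [8], the operator $\mathbb A:\mathbb L^2\to L^2(\Omega,\mathbb P)$ is given by $\mathbb Au=f_u(X)$. We write $T=\mathbb A^*\mathbb A$, and $\mathcal N(\lambda)=\operatorname{Tr}\,T(T+\lambda)^{-1}$ is the effective dimension. The $j$-th largest singular value of an operator $B$ is denoted by $s_j(B)$.

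**Assumption 1.** $X=\sum_{k\ge1}a_k\xi_ke_k$, where $(e_k)$ is orthonormal in $H$, $a_k>0$, and
$$c_1k^{-\beta}\le a_k^2\le c_2k^{-\beta},\qquad \beta=1/\theta>1,\quad c_1>0.$$
The $\xi_k$ are i.i.d. and symmetric, take values in $[-1,1]$, and have a density that is bounded away from zero there.

Put $m_2=\mathbb E\xi_1^2$, $a=\sum_ka_ke_k$ and $\kappa=\|a\|$. The support of $X$ is $Q=\{\sum_k a_kz_ke_k:|z_k|\le1\}$. In particular, $\kappa$ is the essential supremum of $\|X\|$.

**Assumption 2.** $Y=f_{u^+}(X)+\varepsilon$, where $\varepsilon$ is centered, independent of $X$, and has variance $\sigma^2\in(0,\infty)$.

The excess risk of $u$ is then $\mathcal R(u)=\|\mathbb A(u-u^+)\|^2$. We observe $N$ independent copies $(X_i,Y_i)$, with scores $\xi_{ik}$ and noise variables $\varepsilon_i$, and write $y=(Y_i)_{i\le N}$. Define $S:\mathbb L^2\to\mathbb R^N$ by $Su=N^{-1/2}(f_u(X_i))_i$, and let
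$$T_N=S^*S,\qquad W=SS^*=\tfrac1N\big(k_p(\langle X_i,X_j\rangle)\big)_{i,j\le N}.$$
The operator $T_N$ is denoted by $[\mathbb A^*\mathbb A]_N$ in [8].

**Definition 1.** A family $g_\lambda:[0,\infty)\to\mathbb R$, $\lambda>0$, is a *regularization scheme of qualification* $q>0$ if, for some $\gamma$ and all $s,\lambda$,
$$|g_\lambda(s)|\le\frac{\gamma}{s+\lambda},\qquad |r_\lambda(s)|\le\gamma\Big(\frac{\lambda}{s+\lambda}\Big)^q,\qquad\text{where } r_\lambda(s)=1-sg_\lambda(s).$$
It is *monotone* if $\lambda\mapsto g_\lambda(s)$ is non-increasing for every $s$.

These are the usual conditions. We impose them on the whole half-line because $\|T\|$ may grow with $p$. Tikhonov regularization, its iterations, spectral cut-off and gradient flow are monotone schemes. With $\gamma_*=(2\gamma)^{1/q}$, every scheme satisfies
$$sg_\lambda(s)\ge\tfrac12\qquad\text{for }s\ge\gamma_*\lambda.\tag{1}$$

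The estimator of [8] is $u_\lambda^N=G_\lambda y$, where for $z\in\mathbb R^N$
$$G_\lambda z=N^{-1/2}g_\lambda(T_N)S^*z=\sum_{i=1}^Nb_i\Phi(X_i),\qquad b=\tfrac1Ng_\lambda(W)z.\tag{2}$$
Its error splits into a propagation part and an approximation part:
$$u^N_\lambda-u^+=g_\lambda(T_N)\zeta-r_\lambda(T_N)u^+,\qquad \zeta=\frac1N\sum_{i=1}^N\varepsilon_i\Phi(X_i).\tag{3}$$

Constants $c,C>0$ never depend on $N$, $p$ or $\lambda$. They may depend on the model, the scheme and fixed auxiliary parameters. Most of our asymptotic statements concern the following regime.

**Assumption 3.** $\kappa>1$, and $p=p_N$ satisfies $\liminf_{N\to\infty}p/\log N>0$.

We say that an event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$. Under Assumption 3 we write $A\lessapprox B$ if, for every $\eta>0$, w.h.p. $A\le e^{\eta p}B$. If $A$ and $B$ depend on $\lambda$, an index or a vector, the inequality must hold for all their values simultaneously. Since $N\le e^{Cp}$, this notation absorbs constants, powers of $p$ and factors $N^{o(1)}$.

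### 2.2. Operator bounds and further auxiliary estimates

The first two lemmas describe how $T$ depends on the order.

**Lemma 1.** *Let Assumption 1 hold with $\kappa>1$, and let $\vartheta\in(\theta,1)$ and $t>0$. For all $p\ge1$ and $\lambda>0$,*
$$\mathcal N(\lambda)\le\sup_{x\in Q}\|(T+\lambda)^{-1/2}\Phi(x)\|^2\le Ce^{tp}\big(\kappa^{2p}/\lambda\big)^{\vartheta}.$$

**Lemma 2.** *Under the same conditions, for all $p,j\ge1$,*
$$ce^{-tp}\kappa^{2p}j^{-\beta}\le s_j(T)\le Ce^{tp}\kappa^{2p}j^{-1/\vartheta}.$$

The next lemma shows that an observation of norm $\rho\ge1$ acts in $W$ at the spectral scale $\rho^{2p}N^{-\beta}$.

**Lemma 3.** *Let Assumptions 1 and 3 hold.*

*(a) Fix $\rho\ge1$. For $I\subset\{i:\|X_i\|\le\rho\}$ and $j\le|I|$, the principal submatrix $W_{II}$ satisfies $s_j(W_{II})\lessapprox\rho^{2p}j^{-\beta}$.*

*(b) For $z\in\mathbb R^N$ we have $N^{-\beta}\sum_i\max(1,\|X_i\|)^{2p}z_i^2\lessapprox\langle Wz,z\rangle$.*

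The last estimate excludes cancellation between the terms in (2).

**Lemma 4.** *Let Assumptions 1 and 3 hold, and put $D(x)=\mathbb E\,k_p'(\langle X,x\rangle)$. For $b\in\mathbb R^N$,*
$$N^{1-2\beta}\sum_{i=1}^Nb_i^2D(X_i)^2\lessapprox\Big\|\mathbb A\sum_{i=1}^Nb_i\Phi(X_i)\Big\|^2.$$

We need one concentration inequality. It is a special case of the Bernstein inequality with intrinsic dimension; see [11, Theorem 7.7.1], and [9] for Hilbert spaces.

**Lemma 5.** *Let $\psi_1,\dots,\psi_n$ be i.i.d. vectors in a separable Hilbert space, with $\|\psi_i\|^2\le M$ for some $M\ge1$ and $\Sigma=\mathbb E\,\psi_1\otimes\psi_1\preceq \mathrm{Id}$. Then*
$$\mathbb P\Big(\Big\|\frac1n\sum_{i=1}^n\psi_i\otimes\psi_i-\Sigma\Big\|>\frac12\Big)\le16M e^{-n/(10M)}.$$

In particular, if $M\ge1$ bounds the supremum in Lemma 1, then with probability at least $1-16Me^{-N/(10M)}$,
$$\tfrac12(T+\lambda)\preceq T_N+\lambda\preceq\tfrac32(T+\lambda).\tag{4}$$

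*Proof of Lemma 1.* The first inequality holds because $\mathcal N(\lambda)=\mathbb E\|(T+\lambda)^{-1/2}\Phi(X)\|^2$. For the second, we have to bound $f_u(x)^2/\langle(T+\lambda)u,u\rangle$ for $x\in Q$. By projection, symmetrization and continuity, we may assume that the components $u_l$ are symmetric and involve only finitely many $e_k$. Then $f_u(X)=F(\xi)$ is an ordinary polynomial. We use weighted summability of its orthogonal expansion, an idea from [1].

Let $P_n$ be the orthonormal polynomials of $\xi_1$. Since the density is bounded below, a Legendre expansion shows that every polynomial $h$ of degree at most $n$ in $J$ variables satisfies
$$\sup_{[-1,1]^J}h^2\le C^J(n+1)^{2J}\,\mathbb Eh(\xi_1,\dots,\xi_J)^2.\tag{5}$$
For $n\ge1$, $P_n$ is orthogonal to the Taylor polynomial of degree $n-1$ of a univariate $h$ at zero. Hence $|\mathbb E\,h(\xi_1)P_n(\xi_1)|\le\frac1{(n-1)!}\int_{-1}^1|h^{(n)}|$. So there is $C_0\ge1$ such that, for all $n\ge0$,
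$$\sup_{[-1,1]}P_n^2\le C_0^n,\qquad\big(\mathbb E\,h(\xi_1)P_n(\xi_1)\big)^2\le C_0^n\,\mathbb E\big(h^{(n)}(\xi_1)/n!\big)^2.\tag{6}$$

Since $\vartheta>\theta$, we can choose $J$ with $C_0\sum_{k>J}(2C_0a_k^2/t^2)^\vartheta\le\frac12$. Expand
$$F=\sum_\alpha d_\alpha(\xi_1,\dots,\xi_J)\prod_{k>J}P_{\alpha_k}(\xi_k)$$
over the multi-indices $\alpha$ supported in $\{k>J\}$. Then $\sum_\alpha\mathbb Ed_\alpha^2=\|\mathbb Au\|^2$. Applying (6) to one variable at a time gives
$$\mathbb Ed_\alpha^2\le C_0^{|\alpha|}\,\mathbb E(\partial^\alpha F/\alpha!)^2.$$

To bound the derivatives, write $f_u(X+h)=\sum_m\langle v_m,h^{\otimes m}\rangle$ for $h\in H$, with symmetric $v_m=v_m(X)$. Put $B=(p+1)(\kappa+t)^{2p}$. Then
$$\|v_m\|\le\sum_{l=m}^p\binom lm\kappa^{l-m}\|u_l\|\le t^{-m}\sum_{l=0}^p(\kappa+t)^l\|u_l\|\le t^{-m}\sqrt B\,\|u\|.$$
For $|\alpha|=m$, the number $\partial^\alpha F/\alpha!$ is $a^\alpha=\prod_k a_k^{\alpha_k}$ times a sum of $n_\alpha=m!/\alpha!$ coordinates of $v_m$. Different $\alpha$ use disjoint sets of coordinates. With $\omega_\alpha=n_\alpha a^{2\alpha}(2C_0/t^2)^{|\alpha|}$, the Cauchy–Schwarz inequality therefore yields
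$$\sum_\alpha\frac{\mathbb Ed_\alpha^2}{\omega_\alpha}\le\sum_m(t^2/2)^m\,\mathbb E\|v_m\|^2\le2B\|u\|^2.$$
Moreover, $\sum_\alpha C_0^{|\alpha|}\omega_\alpha^\vartheta\le2$. This follows from $n_\alpha^\vartheta\le n_\alpha$, the multinomial theorem and the choice of $J$.

Let $s=\lambda/(2B)$. By (5), (6) and the Cauchy–Schwarz inequality,
$$\begin{aligned}f_u(x)^2&\le C(p+1)^{2J}\sum_\alpha\Big(1+\frac s{\omega_\alpha}\Big)\mathbb Ed_\alpha^2\cdot\sum_\alpha\frac{C_0^{|\alpha|}\omega_\alpha}{\omega_\alpha+s}\\&\le2C(p+1)^{2J}\langle(T+\lambda)u,u\rangle\, s^{-\vartheta}.\end{aligned}$$
Finally, $(p+1)^{2J}B^\vartheta\le Ce^{3tp}\kappa^{2\vartheta p}$, and $t$ was arbitrary. ∎

*Proof of Lemma 2.* The upper bound follows from $j/2\le\mathcal N(s_j(T))$ and Lemma 1, applied with $\vartheta t$ in place of $t$.

For the lower bound, put $\rho=\kappa e^{-t/2}$. Choose $J$ such that $a'=\sum_{k\le J}a_ke_k$ has norm larger than $\rho$, and let $v=a'/\|a'\|$. Then $\mathbb P(\langle X,v\rangle>\rho)>0$. For $h\in\operatorname{span}(e_{J+1},\dots,e_{J+j})$, the element $u=v^{\otimes(p-1)}\otimes h$ has norm $\|h\|$. By independence,
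$$\|\mathbb Au\|^2=\mathbb E\langle X,v\rangle^{2p-2}\;\mathbb E\langle X,h\rangle^2\ge c\rho^{2p}(J+j)^{-\beta}\|u\|^2.$$
The min-max principle completes the proof. ∎

*Proof of Lemma 3.* (a) Fix $t>0$ and $\vartheta\in(\theta,1)$, and choose $J$ with $\sum_{k>J}(a_k^2/t)^\vartheta\le\frac12$. Let $X_i'$ be the projection of $X_i$ onto $e_1,\dots,e_J$. Taylor's formula gives
$$k_p(\langle X_i,X_{i'}\rangle)=\sum_{m=0}^p\ \sum_{k_1,\dots,k_m>J}\frac{k_p^{(m)}(\langle X_i',X_{i'}'\rangle)}{m!}\prod_{l=1}^ma_{k_l}^2\xi_{ik_l}\xi_{i'k_l}.$$
Thus $W_{II}$ is a sum of positive semidefinite matrices indexed by words $(k_1,\dots,k_m)$. Each has rank at most $R=(p+1)^J$. Since $t^mk_p^{(m)}(\rho^2)/m!\le k_p(\rho^2+t)$, each has trace at most $k_p(\rho^2+t)$ times the weight $\prod_l(a_{k_l}^2/t)$ of its word.

The $\vartheta$-th powers of the weights sum to at most $2$, so the $n$-th largest weight is at most $(2/n)^{1/\vartheta}$. Remove the $\lfloor(j-1)/(2R)\rfloor$ words of largest weight. The removed part has rank less than $j/2$. The remainder has trace at most $Ck_p(\rho^2+t)(j/2R)^{1-1/\vartheta}$. By Weyl's inequality, $s_j(W_{II})$ is at most $2/j$ times this trace. Hence
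$$s_j(W_{II})\le C(p+1)^{1+J/\vartheta}e^{tp}N^{\beta-1/\vartheta}\,\rho^{2p}j^{-\beta}.$$
Taking $t$ small and $\vartheta$ close to $\theta$ proves (a).

(b) Let $L=Np^2$ and $\Xi=(\xi_{ik})_{i\le N,\,L<k\le2L}$. Apply Lemma 5 to the columns of $\Xi/\sqrt{m_2}$, with $n=L$ and $M=N/m_2$. As $Ne^{-cp^2}\to0$, w.h.p.
$$\Xi\Xi^\top\succeq\tfrac12m_2L\,\mathrm{Id}.\tag{7}$$
On this event $\Gamma=(\langle X_i,X_j\rangle)_{i,j}\succeq cL^{1-\beta}\mathrm{Id}$. By the Schur product theorem, the $l$-th entrywise power of $\Gamma$ dominates $cL^{1-\beta}\operatorname{diag}(\|X_i\|^{2l-2})$ for $l\ge1$. The matrix $NW$ is the sum of the entrywise powers for $0\le l\le p$. Keeping only $l=1$ and $l=p$ gives (b). ∎

*Proof of Lemma 4.* We test the polynomial against the scores $\xi_k$, $L<k\le2L$, with $L=Np^2$. Expectations refer to $X$, with the sample fixed.

Fix $i$ and $k$, and write $\langle X,X_i\rangle=U+z\xi_k$. Here $z=a_k^2\xi_{ik}$, and $U$ is symmetric and independent of $\xi_k$. The polynomial $h(s)=\mathbb Ek_p(U+s)=\sum_nh_ns^n$ has coefficients
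$$h_n=\sum_{j=0}^{p-n}\binom{j+n}n\mathbb EU^j.$$
All moments of $U$ are nonnegative. Therefore $h_1\ge1$ and $0\le h_{n+1}\le ph_n/(n+1)$, so that $h_n\le h_1p^{n-1}/n!$ for $n\ge1$. By symmetry of $\xi_k$,
$$\mathbb E\big[k_p(\langle X,X_i\rangle)\xi_k\big]=m_2z\sum_{n\text{ odd}}h_nz^{n-1}\frac{\mathbb E\xi_k^{n+1}}{m_2},\qquad D(X_i)=\sum_{n\text{ odd}}nh_nz^{n-1}\mathbb E\xi_k^{n-1}.$$
Both sums lie in $[h_1,h_1e^{p|z|}]$. Consequently,
$$\mathbb E\big[k_p(\langle X,X_i\rangle)\xi_k\big]=m_2a_k^2D(X_i)\tilde\xi_{ik},\qquad|\tilde\xi_{ik}-\xi_{ik}|\le e^{pa_k^2}-1\le\frac C{Np}.$$

The matrix $\tilde\Xi=(\tilde\xi_{ik})$ differs from $\Xi$ by at most $C\sqrt{NL}/(Np)=o(\sqrt L)$ in norm. On the event (7) we thus have $\tilde\Xi\tilde\Xi^\top\succeq cL\,\mathrm{Id}$ for large $N$. Bessel's inequality for the orthonormal system $(\xi_k/\sqrt{m_2})$ now gives
$$\Big\|\mathbb A\sum_ib_i\Phi(X_i)\Big\|^2\ge m_2\sum_{k=L+1}^{2L}a_k^4\Big(\sum_ib_iD(X_i)\tilde\xi_{ik}\Big)^2\ge cL^{1-2\beta}\sum_ib_i^2D(X_i)^2.\qquad∎$$

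### 2.3. Optimal rates below the critical order

For $0\le r\le1$ consider the source class
$$\mathcal U_r=\{u=T^rv:\ \|v\|\le1,\ \|\mathbb Au\|\le1\}.$$
The last constraint keeps the second moment of the response bounded as $p$ grows.

We first prove a version of [8, Corollary 1] whose constant does not depend on $p$. The use of a supremum bound to control $T_N$ is standard, see [4, 5]. The new input is the dependence on $p$ in Lemma 1.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\kappa>1$ and $u^+\in\mathcal U_r$, and let the scheme have qualification $q\ge3/2$. Fix $\vartheta\in(\theta,1)$ and put*
$$N_\vartheta=N\kappa^{-2\vartheta p},\qquad\lambda=N_\vartheta^{-1/(2r+\vartheta+1)}.$$
*There is a constant $C$, independent of $N$, $p$, $u^+$ and $\delta\in(0,1)$, such that if $N_\vartheta\ge C\log^2(4/\delta)$, then with probability at least $1-\delta$,*
$$\|u_\lambda^N-u^+\|^2\le\frac C\delta N_\vartheta^{-\frac{2r}{2r+\vartheta+1}},\qquad\mathcal R(u_\lambda^N)\le\frac C\delta N_\vartheta^{-\frac{2r+1}{2r+\vartheta+1}}.$$

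*Proof.* We may assume $\lambda\le1$. Put $x=\kappa^{2p}/\lambda$ and $\ell=Nx^{-\vartheta}$, so that $\ell=\lambda^{-2r-1}\ge N_\vartheta^{1/2}$. Fix $\vartheta'\in(\theta,\vartheta)$. Lemma 1, applied with an exponent below $\vartheta'$ and with small $t$, allows us to take $M=Cx^{\vartheta'}$ in (4). Hence (4) fails with probability at most
$$Cx^{\vartheta'}\exp(-c\,\ell x^{\vartheta-\vartheta'})\le Ce^{-c\ell/2}\le\delta/2.$$

Write $u^+=T^rv=u'+Tw$ with $w=T^{r-1}\mathbf 1_{(\lambda,\infty)}(T)v$. The spectral calculus gives
$$\|u'\|\le\lambda^r,\qquad\|w\|\le\lambda^{r-1},\qquad\lambda\|\mathbb Aw\|\le\|\mathbb Au^+\|\le1.$$
Insert $u^+=u'+T_Nw+(T-T_N)w$ into the right-hand side of (3). By (4) and Definition 1,
$$\|(T+\lambda)^{1/2}(u_\lambda^N-u^+)\|^2\le C\Big(\lambda^{2r+1}+\|(T+\lambda)^{-1/2}\zeta\|^2+\lambda^2\|(T+\lambda)^{-1/2}(T-T_N)w\|^2\Big).$$
The last two terms are squared norms of averages of centered i.i.d. vectors. Their expectations add up to at most
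$$(\sigma^2+\lambda^2\|\mathbb Aw\|^2)M/N\le C/\ell=C\lambda^{2r+1}.$$
The left-hand side above equals $\mathcal R(u_\lambda^N)+\lambda\|u_\lambda^N-u^+\|^2$. Markov's inequality therefore gives both bounds. ∎

If $p/p^*\to\tau$, then $N_\vartheta=N^{1-\tau\vartheta/\theta+o(1)}$. The exponents obtained as $\vartheta\downarrow\theta$ cannot be improved, even if the law of $X$ is known.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\kappa>1$ and Gaussian noise, and let $p/p^*\to\tau\in(0,1)$. For every $\eta>0$ and every sequence of estimators $\hat u$,*
$$\sup_{u^+\in\mathcal U_r}\mathbb P\Big(\mathcal R(\hat u)\ge N^{-(1-\tau)\frac{2r+1}{2r+\theta+1}-\eta}\Big)\to1,$$
$$\sup_{u^+\in\mathcal U_r}\mathbb P\Big(\|\hat u-u^+\|^2\ge N^{-(1-\tau)\frac{2r}{2r+\theta+1}-\eta}\Big)\to1.$$

*Proof.* We combine Lemma 2 with the usual reduction to testing [2, 3, 12]. Let
$$0<\chi<\chi_0=\tau+\frac{\theta(1-\tau)}{2r+\theta+1},\qquad n=\lceil N^\chi\rceil.$$
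Note that $\chi_0<1$. By Lemma 2, $s_j(T)=N^{\beta(\tau-\chi)+o(1)}$ uniformly for $n<j\le2n$. With corresponding orthonormal eigenvectors $\phi_j$, define
$$u_\omega=(N\log N)^{-1/2}\sum_{j=n+1}^{2n}\omega_js_j(T)^{-1/2}\phi_j,\qquad\omega_j\in\{0,1\}.$$
We have $\|\mathbb Au_\omega\|^2\le n/N$ and $\|T^{-r}u_\omega\|^2\le N^{\chi-1+(2r+1)\beta(\chi-\tau)+o(1)}$. The last exponent is negative because $\chi<\chi_0$. So $u_\omega\in\mathcal U_r$ for large $N$.

By the Varshamov–Gilbert lemma [12], there are $m\ge2^{n/8}$ vectors $\omega$ with mutual Hamming distances at least $n/8$. Any two of them satisfy
$$\|\mathbb A(u_\omega-u_{\omega'})\|^2\ge N^{\chi-1-o(1)},\qquad\|u_\omega-u_{\omega'}\|^2\ge N^{\chi-1+\beta(\chi-\tau)-o(1)}.$$
The Kullback–Leibler divergence of the corresponding sample laws is at most $K=n/(2\sigma^2\log N)$. By Fano's inequality, every test errs under some $\omega$ with probability at least $1-(K+\log2)/\log m$, which tends to one. Apply this to the test that selects the $u_\omega$ nearest to $\hat u$, in either metric, and take $\chi$ close to $\chi_0$. ∎

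### 2.4. Statement and proof of the main result

From now on $u^+$ has a fixed order $p_0$, does not depend on $N$, and is padded with zeros for $p\ge p_0$. We write $f^+=f_{u^+}$. The case $p_0=1$ is that of a linear response. Put
$$Z_\lambda=\frac{\kappa^{2p}}{1+\lambda N^\beta},\qquad\Psi_\lambda=Z_\lambda^\theta+Z_\lambda.$$

In Lemmas 6–8, Assumptions 1–3 hold, the noise is Gaussian, the scheme is monotone with $q\ge1/2$, and $\rho_*\in(1,\kappa)$ is fixed. We abbreviate $s_j=s_j(W)$.

For fixed $t>0$ let $\mu=e^{tp}\kappa^{2p}N^{-\beta}$. Apply Lemma 1 at $\mu$, with $\vartheta$ close to $\theta$ and with a parameter much smaller than $t$ in the exponential factor. For large $N$ it allows the choice $M=\max(1,Ne^{-t\theta p/2})$ in (4). Since $N/M\ge N^c$, w.h.p.
$$\tfrac12(T+\mu)\preceq T_N+\mu\preceq\tfrac32(T+\mu).\tag{8}$$

We begin with the upper bound.

**Lemma 6.** *For $\lambda>0$ we have $\mathcal R(u_\lambda^N)\lessapprox\Psi_\lambda+\min(\lambda,1)$.*

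*Proof.* Let $z_j$ denote the coordinates of $z\in\mathbb R^N$ in an orthonormal eigenbasis of $W$. By (8),
$$\|\mathbb AG_\lambda z\|^2\le\frac2N\sum_j(s_j+\mu)s_jg_\lambda(s_j)^2z_j^2\le\frac{2\gamma^2}N\Big(1+\frac\mu{s_N+\lambda}\Big)\sum_j\frac{s_jz_j^2}{s_j+\lambda}.$$
Lemma 3(b) gives $N^{-\beta}\lessapprox s_N$. Since $t$ is arbitrary, we obtain
$$\|\mathbb AG_\lambda z\|^2\lessapprox\frac{1+Z_\lambda}N\sum_j\frac{s_jz_j^2}{s_j+\lambda}.\tag{9}$$

For the propagation error take $z=(\varepsilon_i)_i$. Given the $X_i$, its coordinates are independent $N(0,\sigma^2)$ variables, so $\max_jz_j^2\le p^2$ w.h.p. By Lemma 3(a) with $\rho=\kappa$,
$$\frac1N\sum_j\frac{s_j}{s_j+\lambda}\lessapprox\min\Big(1,\frac{(\kappa^{2p}/\lambda)^\theta}N\Big)\le2\min(1,Z_\lambda^\theta).$$
Thus (9) gives $\|\mathbb Ag_\lambda(T_N)\zeta\|^2\lessapprox\Psi_\lambda$.

For $\lambda\le1$, (8) and $q\ge1/2$ bound the approximation error by
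$$\|\mathbb Ar_\lambda(T_N)u^+\|^2\le2\gamma^2(\lambda+\mu)\|u^+\|^2,$$
and here $\mu\le2e^{tp}Z_\lambda$ with $t$ arbitrary. For $\lambda>1$, write $r_\lambda(T_N)u^+=u^+-G_\lambda z$ with $z=(f^+(X_i))_i$. As $f^+$ is bounded on $Q$, (9) gives $\|\mathbb Ar_\lambda(T_N)u^+\|^2\lessapprox1+Z_\lambda$. ∎

For the lower bound we show that the noise is amplified in many directions at once.

**Lemma 7.** *For every sufficiently small $t>0$ there is a sequence $n_N\to\infty$ with the following property. W.h.p., for every $\lambda\in(0,\rho_*^{2p}]$ there is $n\ge n_N$ such that*
$$n\,s_n(\mathbb AG_\lambda)^2\ge e^{-19tp}\,\Psi_\lambda.$$

*Proof.* Let $t\le1/4$ be so small that $e^{11t}\le(\kappa/\rho_*)^2$.

*Case 1: $Z_\lambda\le e^{8tp}$.* For large $N$ this implies $\lambda N^\beta\ge\frac12e^{-8tp}\kappa^{2p}$. Hence $s_0=\gamma_*\lambda+\mu$ is at most $Ce^{9tp}\lambda$. Let $V$ be the span of the eigenvectors of $W$ with eigenvalues at least $s_0$, and let $n=\dim V$.

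For $z\in V$, the vector $u=G_\lambda z$ satisfies $\mu\|u\|^2\le\|Su\|^2$. So (8) and (1) give
$$\tfrac32\|\mathbb Au\|^2\ge\|Su\|^2-\tfrac\mu2\|u\|^2\ge\tfrac12\|Su\|^2=\frac{\|Wg_\lambda(W)z\|^2}{2N}\ge\frac{\|z\|^2}{8N}.$$
Thus $s_n(\mathbb AG_\lambda)^2\ge1/(12N)$.

By (8), $T_N\succeq\frac12(T-\mu)$. Together with Lemma 2 this yields
$$n\ge\#\{j:s_j(T)\ge3s_0\}\ge\big\lfloor c\,(e^{-10tp}\kappa^{2p}/\lambda)^\theta\big\rfloor.$$
The right-hand side is at least $\lfloor ce^{t\theta p}\rfloor$, which tends to infinity. Since $\kappa^{2p}/\lambda\ge N^\beta Z_\lambda$ and $Z_\lambda\le e^{8tp}Z_\lambda^\theta$, we also get $n\ge ce^{-18tp}N\Psi_\lambda$. The claim follows in this case.

*Case 2: $Z_\lambda>e^{8tp}$.* Define $\rho_\lambda>1$ by $\rho_\lambda^{2p}=1+\lambda N^\beta$. Then $Z_\lambda=(\kappa/\rho_\lambda)^{2p}$ and $\rho_\lambda<\kappa e^{-4t}$. Choose $\rho\in[\rho_\lambda e^{2t},\rho_\lambda e^{3t}]$ from the finite set $\{e^{mt}:m\in\mathbb N\}\cap(1,\kappa)$. Consider the observations
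$$I=\{i:\|X_i-\rho a/\kappa\|\le t/2\}.$$
The point $\rho a/\kappa$ lies in the support of $X$, so $|I|\ge cN$ w.h.p. Only finitely many $\rho$ occur, so this and the following estimates are uniform in $\lambda$.

Let $i\in I$. Then $\rho e^{-t}\le\|X_i\|\le\rho e^t$. On the event $\|X-a\|\le t/2$, which has positive probability,
$$\langle X,X_i\rangle\ge\kappa\rho(1-t-t^2/4)\ge\kappa\rho e^{-2t}.$$
All terms in $D(x)=\sum_{l=1}^pl\,\mathbb E\langle X,x\rangle^{l-1}$ are nonnegative. Keeping the one with odd $l\in\{p-1,p\}$, we find
$$D(X_i)\ge c\,(\kappa\rho e^{-2t})^p,\qquad i\in I.\tag{10}$$

By Lemma 3(a), w.h.p. at least half of the eigenvalues of $W_{II}$ are at most
$$\bar s=e^{3tp}\rho^{2p}N^{-\beta}.$$
Their eigenvectors, extended by zero outside $I$, span a space of dimension $n\ge cN$. Every unit vector $z$ in this space satisfies $\langle Wz,z\rangle\le\bar s$. Inverting the matrix inequality in Lemma 3(b), we also have, w.h.p.,
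$$\langle W^{-1}z,z\rangle\le e^{tp}N^\beta(\rho_\lambda e^t)^{-2p}\le\frac{e^{-tp}}\lambda\le\frac1{4\gamma_*\lambda}.$$
By Markov's inequality, the spectral measure of $W$ at $z$ gives mass at least $\frac12$ to $[\gamma_*\lambda,4\bar s]$. On this interval $g_\lambda\ge1/(8\bar s)$ by (1). Hence $\|g_\lambda(W)z\|\ge1/(12\bar s)$.

Let $\Pi$ be the coordinate projection onto $I$. We have shown that
$$s_n(\Pi g_\lambda(W))=s_n(g_\lambda(W)\Pi)\ge1/(12\bar s).$$
Now apply Lemma 4 to the coefficients in (2), keep only the indices in $I$, and use (10). By the min-max principle,
$$s_n(\mathbb AG_\lambda)^2\gtrapprox\frac{N^{1-2\beta}(\kappa\rho e^{-2t})^{2p}}{N^2\bar s^2}=\frac{e^{-10tp}}N\Big(\frac\kappa\rho\Big)^{2p}\ge\frac{e^{-16tp}}NZ_\lambda.$$
Since $n\ge cN$ and $\Psi_\lambda\le2Z_\lambda$, the proof is complete. ∎

It remains to show that no data-dependent choice of $\lambda$ can avoid this amplification.

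**Lemma 8.** *For $0<\lambda\le\rho_*^{2p}$ we have $\Psi_\lambda\lessapprox\mathcal R(u_\lambda^N)$.*

*Proof.* Condition on $X_1,\dots,X_N$ for which the conclusion of Lemma 7 holds and $s_N\ge e^{-Cp}$. By Lemma 3(b), these conditions hold w.h.p.

First fix $\lambda$, and take $n$ from Lemma 7. Project $\mathbb A(u_\lambda^N-u^+)$ onto the first $n$ left singular vectors of $\mathbb AG_\lambda$. This gives
$$\mathcal R(u_\lambda^N)\ge s_n(\mathbb AG_\lambda)^2\,\|\tilde\varepsilon+h\|^2,$$
where $\tilde\varepsilon\sim N(0,\sigma^2\mathrm{Id}_n)$ and $h\in\mathbb R^n$ does not depend on the noise. A ball of radius $d\sqrt n$ in $\mathbb R^n$ has volume at most $(Cd)^n$. Taking $d=e^{-tp/2}$, we obtain for large $N$
$$\mathbb P\big(\mathcal R(u_\lambda^N)<e^{-20tp}\Psi_\lambda\ \big|\ X_1,\dots,X_N\big)\le(Ce^{-tp/2})^n\le e^{-tp\,n_N/4}.\tag{11}$$

We now pass to all $\lambda$. In the range considered, $e^{-Cp}\le\Psi_\lambda\le e^{Cp}$. The function $F(\lambda)=\sum_jg_\lambda(s_j)$ satisfies $|F|\le\gamma N/s_N\le e^{Cp}$. By monotonicity,
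$$\|g_\lambda(W)-g_{\lambda'}(W)\|\le|F(\lambda)-F(\lambda')|.$$
Both $\|\mathbb A\|^2$ and $\|S\|^2$ are at most $k_p(\kappa^2)$. On the event $\|y\|^2\le Np$, which holds w.h.p., it follows that
$$\|\mathbb A(u_\lambda^N-u_{\lambda'}^N)\|\le e^{Cp}|F(\lambda)-F(\lambda')|.\tag{12}$$

Partition $(0,\rho_*^{2p}]$ according to the values of $\lfloor\log\Psi_\lambda\rfloor$ and $\lfloor e^{C'p}F(\lambda)\rfloor$, where $C'$ is a large constant. The partition does not depend on the noise and has at most $e^{C''p}$ classes. Choose one representative $\lambda'$ in each class. Since $n_N\to\infty$, (11) and a union bound show that w.h.p. $\mathcal R(u^N_{\lambda'})\ge e^{-20tp}\Psi_{\lambda'}$ for all representatives.

If $C'$ is large enough, (12) then implies, for every $\lambda$ in the class of $\lambda'$,
$$\mathcal R(u_\lambda^N)\ge\tfrac14\mathcal R(u^N_{\lambda'})\ge\tfrac1{4e}e^{-20tp}\Psi_\lambda.$$
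As $t$ can be arbitrarily small, the lemma follows. ∎

Lemmas 6 and 8 together give our main result.

**Theorem 3.** *Let Assumptions 1–3 hold with Gaussian noise and a fixed $u^+$ of finite order. Let the scheme be monotone with qualification $q\ge1/2$. Fix $\eta>0$ and $\rho_*\in(1,\kappa)$. Then w.h.p., simultaneously for all $0<\lambda\le\rho_*^{2p}$,*
$$e^{-\eta p}\big(Z_\lambda^\theta+Z_\lambda\big)\ \le\ \mathcal R(u_\lambda^N)\ \le\ e^{\eta p}\big(Z_\lambda^\theta+Z_\lambda+\min(\lambda,1)\big),\qquad Z_\lambda=\frac{\kappa^{2p}}{1+\lambda N^{1/\theta}}.$$

This identifies the critical order. Let $\mathcal R^*=\inf_{\lambda>0}\mathcal R(u_\lambda^N)$. The infimum is taken for the realized sample, so $\mathcal R^*$ is a lower bound for the excess risk under every parameter choice rule.

**Corollary 1.** *Let Assumptions 1 and 2 hold with Gaussian noise and a fixed $u^+$ of order $p_0$ such that $\mathbb Au^+\ne0$. Let the scheme be monotone with $q\ge1/2$, and let $\eta>0$.*

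*(a) If $\kappa\le1$, then $\mathcal R^*\to0$ in probability for every sequence of orders $p\ge p_0$.*

*(b) If $\kappa>1$ and $p/p^*\to\tau\in(0,1)$, then w.h.p.*
$$N^{-(1-\tau)-\eta}\le\mathcal R^*\le N^{-\frac{1-\tau}{1+\theta}+\eta}.$$

*(c) If $\kappa>1$ and $p/p^*\to\tau\in(1,\infty]$, then $\inf_{\lambda\le1}\mathcal R(u_\lambda^N)\to\infty$ in probability, and w.h.p.*
$$\mathcal R^*\ge\mathbb E\big[f^+(X)^2\,\mathbf 1\{\|X\|<\kappa^{1-1/\tau}\}\big]-\eta.$$
*The expectation is positive. For $\tau=\infty$ it equals the excess risk of the zero predictor.*

*Proof.* (a) Let $k_0$ be the first index with $|\xi_{k_0}|\le\frac12$. It has a geometric distribution, and
$$\|\Phi(X)\|^2\le(1-\|X\|^2)^{-1}\le\tfrac43a_{k_0}^{-2}.$$
So $\mathbb E\|\Phi(X)\|^4$ is bounded uniformly in $p$. It follows that $\mathbb E\|T-T_N\|_{\rm HS}^2+\mathbb E\|\zeta\|^2\le C/N$. For $\lambda=N^{-1/3}$ we thus have $T\preceq T_N+\lambda$ w.h.p. Then (3) gives
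$$\mathcal R(u_\lambda^N)\le2\gamma^2\big(\lambda\|u^+\|^2+\|\zeta\|^2/\lambda\big),$$
which tends to zero in probability.

For (b) and (c) we first treat large $\lambda$. Let $1\le\rho<\rho_*<\kappa$. By Definition 1, $\|u_\lambda^N\|^2\le\gamma^2\|y\|^2/(N\lambda)$. For $\|x\|\le\rho$ we have $\|\Phi(x)\|^2\le(p+1)\rho^{2p}$. So the fitted polynomial tends to zero on this ball, uniformly in $\lambda>\rho_*^{2p}$, and
$$\inf_{\lambda>\rho_*^{2p}}\mathcal R(u_\lambda^N)\ge\mathbb E\big[f^+(X)^2\mathbf 1\{\|X\|\le\rho\}\big]-o_{\mathbb P}(1).\tag{13}$$
This expectation is positive. Otherwise, for each $x\in Q$, the polynomial $s\mapsto f^+(sx)$ would vanish near zero and hence identically.

For $\lambda\le\rho_*^{2p}$, the identity $N^\beta=\kappa^{2p^*}$ gives
$$Z_\lambda\ge\tfrac12\big(\kappa^{1-p^*/p}/\rho_*\big)^{2p}.\tag{14}$$

(b) The lower bound follows from (13), (14) and Theorem 3, with $\rho=1$ and $\rho_*$ close to $1$. For the upper bound take $\lambda=N^{-(1-\tau)/(1+\theta)}$. Then $Z_\lambda\le Z_\lambda^\theta\le N^{o(1)}\lambda$ for large $N$.

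(c) Take $\rho<\rho_*<\kappa^{1-1/\tau}$. By (14) and Theorem 3, w.h.p. the excess risk exceeds $e^{cp}$ for all $\lambda\le\rho_*^{2p}$. Combine this with (13) and let $\rho$ approach $\kappa^{1-1/\tau}$. The last assertion holds because $\|X\|<\kappa$ almost surely. ∎

We close this section with three remarks.

**Remark 1.** In Assumption 1, $\theta$ can be arbitrarily close to $1$ for any given $\kappa>1$. Hence, if only $\|X\|\le\kappa$ is assumed, no consistency theorem for these estimators can cover orders $p\ge(1+\eta)\log N/(2\log\kappa)$. In particular, the exponential dependence on $p$ in the estimates of [7, 8] cannot be removed.

**Remark 2.** The effective dimension does not account for the size of the blow-up. Take $\lambda=1$ and $1<\tau<\infty$. By Lemma 1, the usual variance term $\mathcal N(\lambda)/N$ is at most $N^{\tau-1+o(1)}$. By Theorem 3, the actual excess risk is $N^{(\tau-1)/\theta+o(1)}$.

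**Remark 3.** The case $\tau=1$ is left open, as is the exact exponent for an individual response in Corollary 1(b). The lower bounds also require $\sigma>0$ and infinitely many modes. They do not apply to the six-mode experiment of [8] itself.

## 3. Iterated Tikhonov regularization on a toy example

Tikhonov regularization with $q\ge1$ iterations corresponds to
$$g_\lambda(s)=\frac1s\Big(1-\Big(\frac\lambda{s+\lambda}\Big)^q\Big).$$
This scheme is monotone and satisfies Definition 1 with $\gamma=q$. Fix $q\ge2$. We continue the cosine series of [8] with decaying amplitudes and keep the linear part of the response used there:
$$X(t)=\sum_{k=0}^\infty\frac{\xi_k}{k+1}\cos kt,\qquad Y=2+\int_0^{2\pi}X(t)(1+\cos t+\cos5t)\,dt+\varepsilon.$$
Here the $\xi_k$ are independent and uniform on $[-1,1]$, and $\varepsilon$ is Gaussian with any positive variance. Then $\theta=1/2$, $\kappa^2=\pi+\pi^3/6\approx8.31$, and
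$$p^*=\frac{\log N}{\log\kappa}\approx0.94\log N.$$
For every $\eta>0$, the following statements hold w.h.p.

- For $p=1$, the element $u^+$ is a finite combination of eigenvectors of $T$. After rescaling the response, Theorem 1 with $r=1$ gives $\mathcal R^*\le N^{-6/7+\eta}$.
- For $p=\lceil p^*/2\rceil$, the method is still consistent, but $\mathcal R^*\ge N^{-1/2-\eta}$.
- For $p=\lceil2p^*\rceil$, it is inconsistent under every parameter choice rule. The excess risk lies between $N^{2-\eta}$ and $N^{2+\eta}$ for fixed $\lambda$, and between $N^{4-\eta}$ and $N^{4+\eta}$ for $\lambda\le N^{-2}$.

These statements are asymptotic, and the factors $e^{o(p)}$ may be large at moderate sample sizes. Finally, dividing all curves by $3$ leaves the class of polynomial models unchanged and makes $\kappa<1$. By Corollary 1(a), the method is then consistent for every sequence of orders. Whether very high orders are safe therefore depends on the units in which the curves are measured.
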